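# The Capacity of the Multi-Way Relay Channel with General Additive Noise, and the Value of Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract**

We find the capacity region of the finite-field multi-way relay channel when the noise need not be memoryless, stationary, or ergodic. The result assumes that different links have independent noises, that the users may use their received signals as feedback, and that each downlink is *live*: in any constant fraction of the block, a sparse set of samples distinguishes its noise from uniform noise. The region is governed by a cut that moves from the uplink to a downlink during the block, and it is achieved by rateless functional-decode-forward. Feedback is known to be useless on this channel when the noise is memoryless. We show that for general noise it can raise the common-rate capacity by a factor arbitrarily close to two, and never by more.

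## 1 Introduction

We study the multi-way relay channel (MWRC), in which $L$ users exchange all their messages through one relay. Ong, Johnson, and Kellett [1] showed that the binary MWRC with i.i.d. noise has common-rate capacity
$$\frac{1-\max_{0\le i\le L}H(\rho_i)}{L-1},\tag{1}$$
where the $\rho_i$ are the cross-over probabilities of the links. The same authors then found the capacity region over every finite field, and showed that feedback does not enlarge it [2]. Later work treats correlated sources [3] and shared messages [4], again over memoryless channels.

For additive noise with an arbitrary law, the capacity is known for a single link [5] and for the multiple-access channel (see [6]). Feedback does not help a single link, whatever the noise [7]. One might therefore expect that (1) holds in general, with the smallest link capacity in the numerator, and that feedback remains useless. Both expectations are false.

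For independent links with otherwise arbitrary noise, we prove the following.

- A *moving cut* bounds the capacity region (Theorem 1). With feedback and live downlinks, the bound is the capacity region, and the same cut governs the optimal error probability (Theorem 2).
- Without feedback, at least half of the common-rate bound is always achievable. The whole region is achievable if the uplink is *predictable* or all noises are stationary (Theorem 3). This contains the capacity theorems of [1] and [2].
- The factor of one half is the best possible, even over the binary field with i.i.d. downlinks. Also, Theorem 2 fails if liveness is dropped (Theorem 4).

Several tools come from earlier work. Time-expanded cuts and random relay maps are used in [8]. Rateless coding with sparse feedback is developed for single links in [9, 10]. Joint decoding with receiver side information follows [11, 2], and a relay that listens until it can decode appears in [12]. The information that a relay fails to forward is used to strengthen the cut-set bound in [13]. Our factor of two is reminiscent of the bound for Gaussian channels with feedback [14].

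Sec. 2 sets up the model and Sec. 3 proves the upper bound. Sec. 4 gives the coding strategy and the capacity theorem, Sec. 5 treats codes without feedback, and Sec. 6 concludes.

## 2 Channel Model

Let $\mathbb F$ be a field with $q$ elements. Logarithms are to base $q$, and $x^t=(x[1],\dots,x[t])$. Node 0 is the relay and nodes $1,\dots,L$ are the users, where $L\ge2$. For $t\in[1,n]$:

- The uplink is $Y_0[t]=X_1[t]+\dots+X_L[t]+E_0[t]$.
- The downlink to user $i$ is $Y_i[t]=X_0[t]+E_i[t]$.

The vectors $E_0^n,\dots,E_L^n$ are independent of each other and of the messages. Their laws $P_0,\dots,P_L$ are arbitrary and, as in [5], may depend on $n$.

The messages $W_i$ are independent and uniform on $\mathbb F^{k_i}$, where $k_i=\lfloor nR_i\rfloor$. User $i$ must recover all of them from $(W_i,Y_i^n)$. We write $\bar k_i=\sum_{j\ne i}k_j$ and $r_i=\sum_{j\ne i}R_j$.

The relay's input $X_0[t]$ is a function of $Y_0^{t-1}$. In a code *with feedback* [2], $X_i[t]$ is a function of $(W_i,Y_i^{t-1})$. In a *restricted* code [1], it is a function of $W_i$ alone.

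Let $P_e$ be the probability that some user errs. A rate tuple is achievable if there are codes with $P_e\to0$, and the capacity region is the closure of the set of such tuples. The common-rate capacities of the two classes of codes are $C_{\rm fb}$ and $C_{\rm res}$.

For a noise sequence $e$, the information carried by link $j$ between times $s$ and $t$ is
$$\imath_j(s,t;e)=(t-s)+\log P_j\big(e[s+1],\dots,e[t]\,\big|\,e^s\big),$$
taken to be $-\infty$ if $e^t$ has probability zero. We omit $e$ when it is the actual noise. Three facts follow directly from the definition.

- **(F1)** $\imath_j(s,u)=\imath_j(s,t)+\imath_j(t,u)$, and $\imath_j(s,t)\le t-s$.
- **(F2)** Given $e^s$, at most $q^{t-s-a}$ continuations up to time $t$ have $\imath_j(s,t;e)\ge a$.
- **(F3)** $\Pr\{\imath_j(s,t)\le-a\}\le q^{-a}$.

Downlink $i$ is **live** if, for all $0\le a<b\le1$, there are sets of times $\mathcal F_n\subset(an,bn]$ with $|\mathcal F_n|=o(n)$, and sets $\mathcal A_n\subset\mathbb F^{\mathcal F_n}$, such that
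$$\Pr\{(E_i[t])_{t\in\mathcal F_n}\in\mathcal A_n\}\to1,\qquad |\mathcal A_n|\,q^{-|\mathcal F_n|}\to0.\tag{2}$$

For example, any noise with $\Pr\{E_i[t]=0\mid E_i^{t-1}\}\ge1/q+\eta$ for a fixed $\eta>0$ is live: count the zeros in $\lfloor\sqrt n\rfloor$ consecutive samples. Any stationary ergodic noise other than i.i.d. uniform noise is live: count the occurrences of a suitable word. Finite mixtures of live noises are live. No such condition is placed on the uplink.

## 3 An Upper Bound to the Capacity Region

Consider a cut that crosses the uplink until time $t$, and downlink $i$ afterwards. Its smallest value is the random variable
$$J_i=\min_{0\le t\le n}\big[\imath_0(0,t)+\imath_i(t,n)\big].\tag{3}$$
Define
$$\Gamma_i=\sup\big\{r:\Pr\{J_i\le nr\}\to0\big\},\qquad \Gamma=\min_{1\le i\le L}\Gamma_i .$$
By (F1) and (F3), $0\le\Gamma_i\le1$. Let $\mathcal R$ be the set of nonnegative rate tuples with $r_i\le\Gamma_i$ for all $i$.

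The two cuts used in [1] are $t=n$ and $t=0$. For i.i.d. noise they suffice, and $\Gamma_i=1-\max\{H(E_0[1]),H(E_i[1])\}$.

In general they do not suffice. Let a binary uplink have cross-over probability $\rho$ in the first half of the block and be noiseless in the second, and let the downlinks do the reverse. Every link has capacity $1-H(\rho)/2$, but $\Gamma=1-H(\rho)$.

**Theorem 1.** *Every code, with or without feedback, satisfies*
$$P_e\ge\Pr\{J_i\le\bar k_i-\gamma\text{ for some }i\}-L(n+1)q^{-\gamma}\tag{4}$$
*for all $\gamma>0$. Hence the capacity region lies in $\mathcal R$, and $C_{\rm fb}\le\Gamma/(L-1)$.*

*Proof of Theorem 1.* Fix $i$ and $t$. Let $\mathcal G$ be the event that user $i$ decodes correctly and $\imath_0(0,t)+\imath_i(t,n)\le\bar k_i-\gamma$. We show that $\Pr(\mathcal G)\le q^{-\gamma}$. A union bound over $i$ and $t$ then gives (4).

Realize the uplink noise after time $t$ as a function of $E_0^t$ and an independent random variable $U$. Condition on $U$, $W_i$, $E_i^t$, and all $E_j^n$ with $j\notin\{0,i\}$. The remaining randomness is the triple
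$$\big((W_j)_{j\ne i},\ E_0^t,\ (E_i[t+1],\dots,E_i[n])\big).$$
Each value of the triple in $\mathcal G$ has conditional probability
$$q^{-\bar k_i}\,q^{\imath_0(0,t)-t}\,q^{\imath_i(t,n)-(n-t)}\le q^{-n-\gamma}.$$

On $\mathcal G$, the triple can be recovered from the $n$ symbols $(Y_0^t,Y_i[t+1],\dots,Y_i[n])$, as follows.

1. $Y_0^t$ determines $X_0^t$, and hence every user's outputs up to time $t$. In particular, $Y_i^n$ is known.
2. User $i$'s decoder gives all the messages. These give all the users' inputs up to time $t$, hence $E_0^t$, and hence $E_0^n$.
3. With the messages, $Y_i^n$, and the noise on every other link known, we can run the network forward. This gives $X_0^n$, and hence $E_i^n$.

So $\mathcal G$ contains at most $q^n$ values of the triple, and $\Pr(\mathcal G)\le q^{-\gamma}$. Taking $\gamma=\sqrt n$ in (4) gives the remaining claims. □

## 4 Rateless Functional-Decode-Forward

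To meet (3), the relay should have decoded about $\imath_0(0,t)$ symbols by time $t$, for all $t$ at once. The users do not know this quantity in advance. We therefore cut the function to be decoded into packets, and let the relay signal when it is ready for the next one.

### 4.1 Coding Strategy

Draw the following uniformly and independently:

- matrices $\mathbb A_i\in\mathbb F^{k_i\times2n}$, for $i\in[1,L]$;
- vectors $g_t\in\mathbb F^{2n}$ and symbols $D[t]\in\mathbb F$, for $t\in[1,n]$;
- maps $f_t$ from the strings of length at most $2n$ to $\mathbb F$, for $t\in[1,n]$.

User $i$ computes $V_i=W_i\mathbb A_i$. The relay will decode a growing prefix of $V=V_1+\dots+V_L$.

#### 4.1.1 Uplink

The coordinates of $V$ are divided into consecutive *packets*, which are sent in order. While packet $\mathcal P$ is being sent, user $i$ transmits $X_i[t]=\sum_{j\in\mathcal P}V_i[j]g_t[j]$.

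Suppose that $\mathcal P$ starts at time $s+1$. Having decoded the earlier packets, the relay knows $E_0^s$. A candidate value $v$ for the packet implies the noise
$$e[u]=Y_0[u]-\sum_{j\in\mathcal P}v[j]g_u[j],\qquad u>s.$$
The candidate *passes at time $t$ with margin $\mu$* if $\imath_0(s,t;e)\ge|\mathcal P|+\mu$. At prescribed times the relay runs this test, and it accepts a passing candidate if there is one.

#### 4.1.2 Downlink

Let $m(t)$ be the number of symbols of $V$ accepted by time $t$. We call $m$ the *schedule*. It is nondecreasing, with $m(0)=0$, and it belongs to a known set $\mathcal M$ of such functions. A fixed set $\mathcal F$ of times is reserved for flags. At each time $t\notin\mathcal F$, the relay sends $f_t$ of its estimate of $V^{m(t-1)}$.

User $i$ ignores its outputs on $\mathcal F$ when decoding the messages. It considers all candidates $(w',m',z)$, where $w'$ is a message tuple with $w_i'=W_i$, $m'\in\mathcal M$, and $z\in\mathbb F^{\mathcal F}$. With $v=\sum_jw'_j\mathbb A_j$, the implied noise is $e=z$ on $\mathcal F$, and
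$$e[t]=Y_i[t]-f_t\big(v^{m'(t-1)}\big),\qquad t\notin\mathcal F.$$
For a threshold $\gamma>0$, the user outputs the tuple $w'$ of any candidate that satisfies
$$m'(t)+\imath_i(t,n;e)\ge\bar k_i+\gamma\quad\text{for all }t\in[0,n].\tag{5}$$

#### 4.1.3 Flags

Only this part uses feedback and liveness. Fix an integer $B\ge2$. Divide the block into the $B^2$ slots $\big((j-1)n/B^2,\,jn/B^2\big]$, each of at most $\ell=\lceil n/B^2\rceil$ channel uses. Packets have $B\ell$ symbols, and the relay tests the pending packet at the end of each slot with margin $\ell$. Thus $|\mathcal M|\le2^{B^2}$.

For each slot and each user, take sets as in (2). Let $\mathcal F$ be the union of the sets of times, so that $|\mathcal F|=o(n)$. In the slot after it accepts a packet, the relay sends $0$ at the times in $\mathcal F$. In all other slots it sends $D[t]$ at those times. A user moves to the next packet at the end of a slot if its samples from that slot lie in its set $\mathcal A_n$.

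### 4.2 Sufficient Conditions for Reliable Uplink

We analyze an *ideal run*, in which the relay tests only the true packet value and the users read every flag correctly. In the ideal run, the packet start times and the schedule are functions of $E_0^n$ alone.

The real run coincides with the ideal run unless, in the ideal run, a wrong packet value would pass a test or a flag would be misread. Since $D[t]+E_i[t]$ is i.i.d. uniform and the number of slots is fixed, (2) shows that the probability of a misread flag tends to zero. The lemmas below concern the ideal run, averaged over the code.

**Lemma 1.** *In a test with margin $\mu$, some wrong packet value passes with probability at most $q^{-\mu}$.*

*Proof of Lemma 1.* Condition on the noise, the messages, and the matrices. For a wrong value, the implied noise on $(s,t]$ is uniform, because the vectors $g_u$ are. By (F2), it passes with probability at most $q^{-|\mathcal P|-\mu}$. There are fewer than $q^{|\mathcal P|}$ wrong values. □

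**Lemma 2.** *The schedule of Sec. 4.1.3 satisfies $m(t)\ge\imath_0(0,t)-4B\ell$ for all $t$.*

*Proof of Lemma 2.* By (F1), accepting a packet takes at least $(B+1)\ell$ channel uses. So at most $B-1$ packets are accepted, and for large $n$ the coordinates of $V$ are not exhausted.

Consider a packet that starts at time $s+1$, and a time $u$ at which it is still being sent. Let $u'\in[s,u]$ be the last slot boundary at which it remains unaccepted. Then $\imath_0(s,u')<(B+1)\ell$ and $u-u'\le2\ell$. By (F1), $\imath_0(s,u)<(B+3)\ell$.

If $j$ packets have been accepted by time $t$, then at most $j+1\le B$ have been started. Therefore
$$\imath_0(0,t)\le(j+1)(B+3)\ell\le jB\ell+4B\ell=m(t)+4B\ell.\qquad\square$$

### 4.3 Sufficient Conditions for Reliable Downlink

**Lemma 3.** *Let the schedule be any function of the noise with values in $\mathcal M$. The probability that*
$$m(t)+\imath_i(t,n)\ge\bar k_i+\gamma\quad\text{for all }t\in[0,n]\tag{6}$$
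*holds and user $i$ nevertheless errs is at most $(2n+1)\,|\mathcal M|\,q^{2|\mathcal F|+1-\gamma}$.*

*Proof of Lemma 3.* Under (6), the true candidate satisfies (5). It remains to bound the probability that a candidate with a wrong message tuple does so.

Condition on the messages and the noise, and fix such a candidate $(w',m',z)$. The vector $v-V$ is uniform. So the length $h$ of the longest common prefix of $v$ and $V$ satisfies $\Pr\{h=j\}\le q^{-j}$ for $0\le j\le 2n$.

Now condition on the matrices as well, and let $t$ be the largest time in $[0,n]$ with $m'(t)\le h$. For $u\ge t+2$, the string $v^{m'(u-1)}$ is not a prefix of $V$, so it differs from the relay's argument of $f_u$. Hence the symbols $e[u]$ with $u\ge t+2$ and $u\notin\mathcal F$ are i.i.d. uniform and independent of $e^t$. Given $e^t$, each continuation therefore has probability at most $q^{-(n-t)+|\mathcal F|+1}$.

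Condition (5) requires $\imath_i(t,n;e)\ge\bar k_i+\gamma-h$. By (F2), this has probability at most $q^{h-\bar k_i-\gamma+|\mathcal F|+1}$. Averaging over $h$ replaces $q^h$ by at most $2n+1$. A union bound over the at most $q^{\bar k_i}|\mathcal M|q^{|\mathcal F|}$ candidates completes the proof. □

### 4.4 Achievable Rates and the Capacity

For a rate tuple, let $P_e^*(n)$ be the least error probability of a code with feedback, and define
$$\pi_n(\delta)=\Pr\{J_i\le n(r_i+\delta)\text{ for some }i\text{ with }r_i>0\}.$$

**Theorem 2.** *Suppose that all downlinks are live. For every rate tuple and every $\delta>0$,*
$$\pi_n(-\delta)-o(1)\le P_e^*(n)\le\pi_n(\delta)+o(1).\tag{7}$$
*The capacity region with feedback is $\mathcal R$. In particular,*
$$C_{\rm fb}=\frac{\Gamma}{L-1}.\tag{8}$$

*Proof of Theorem 2.* Put $\gamma=\delta n/2$. The lower bound in (7) follows from (4).

For the upper bound, take $B>8/\delta$, so that $4B\ell\le\delta n/2$ for large $n$. By Lemma 2, $J_i>n(r_i+\delta)$ implies (6). The bound in Lemma 3 tends to zero, since $|\mathcal M|$ is bounded and $|\mathcal F|=o(n)$. By Lemma 1 and (2), the real and ideal runs coincide with probability tending to one. A user with $r_i=0$ has nothing to decode. So the average of $P_e$ over the codes is at most $\pi_n(\delta)+o(1)$, and some code does at least as well.

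If a tuple in $\mathcal R$ is scaled by a factor less than one, then $\pi_n(\delta)\to0$ for some $\delta>0$, and the scaled tuple is achievable. Theorem 1 supplies the converse. □

## 5 The Restricted MWRC

### 5.1 Achievable Rates

Call the uplink *predictable* if there are deterministic functions $a_n$, with $a_n(0)=0$, such that $\max_t|\imath_0(0,t)-a_n(t)|/n\to0$ in probability. By Kolmogorov's maximal inequality, this holds whenever the uplink noise symbols are independent, identically distributed or not.

**Theorem 3.** *The following hold whether or not the downlinks are live.*

*(a)* $\dfrac{\Gamma}{2(L-1)}\le C_{\rm res}\le C_{\rm fb}\le\dfrac{\Gamma}{L-1}$. *In particular, $C_{\rm fb}\le2C_{\rm res}$.*

*(b) If the uplink is predictable, or if each noise vector is the initial segment of a fixed stationary process, then the capacity region of restricted codes is $\mathcal R$.*

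*Proof of Theorem 3.* We use Secs. 4.1.1 and 4.1.2 with $\mathcal F=\emptyset$. The users follow a fixed timetable, so the codes are restricted. We take $\gamma$ to be a sufficiently small multiple of $n$.

(a) Only the first inequality needs proof, and we may assume $\Gamma>0$. The users send one packet of $k=\lfloor n\Gamma/2\rfloor$ symbols throughout the block. The relay tests it at every time with margin $\sqrt n$ until it is accepted. Thus $|\mathcal M|\le n+1$.

Before acceptance, $\imath_0(0,t)<k+\sqrt n$, and so $\imath_i(t,n)\ge J_i-k-\sqrt n$. From acceptance on, $m(t)=k$. By (F3), with probability tending to one, $\imath_i(t,n)>-\sqrt n$ for all $t$. So if $(L-1)R<\Gamma/2$, then (6) holds with probability tending to one. Lemmas 1 and 3 show that $R$ is achievable.

(b) In both cases there are deterministic $a_n$, with $a_n(0)=0$, having the following property. For each $\varepsilon>0$, with probability tending to one,
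$$\imath_0(s,t)\ge a_n(t)-a_n(s)-\varepsilon n,\qquad a_n(t)+\imath_i(t,n)\ge n(\Gamma_i-\varepsilon)\tag{9}$$
for all $s\le t$ and all $i$.

For a predictable uplink this is immediate. For stationary noise, the Shannon–McMillan–Breiman theorem [15] states that $\imath_j(0,t)/t$ converges almost surely to a possibly random limit $c_j$. Hence $\max_{t\le n}|\imath_j(0,t)-c_jt|/n\to0$ and $J_i/n\to\min\{c_0,c_i\}$. Then (9) holds with $a_n(t)=t\cdot\operatorname{ess\,inf}c_0$.

Fix $B$, and put $t_j=\lfloor jn/B\rfloor$ and $\varepsilon=1/B^2$. During $(t_{j-1},t_j]$, the users send a packet of
$$\max\big\{0,\ \lfloor a_n(t_j)-a_n(t_{j-1})-2\varepsilon n\rfloor\big\}$$
symbols. If the packet is nonempty, the relay tests it at time $t_j$ with margin $\varepsilon n$. Under (9) every true value passes, so we take $\mathcal M$ to consist of the resulting single schedule.

By (9) and (F1), $a_n(t)-a_n(s)\le t-s+\varepsilon n$ for large $n$. So the packets fit in $V$, and $m(t)\ge a_n(t)-5n/B$ for all $t$. If $r_i<\Gamma_i$ and $B$ is large, (9) now implies (6). Lemmas 1 and 3 complete the proof, as for Theorem 2. □

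### 5.2 The Factor of Two Is Optimal

We build an uplink with two kinds of states. The first kind forces the users to put their entire messages at the start of the block. In the second kind, the noise mixes those early symbols into the later ones. The relay can then forward almost nothing useful until it can decode everything.

**Theorem 4.** *Let $L\ge2$ and $0<\varepsilon<1/2$.*

*(a) There is a binary MWRC with i.i.d. live downlinks for which $0<C_{\rm res}\le(\frac12+\varepsilon)\,C_{\rm fb}$.*

*(b) There is a binary MWRC, with some downlinks not live, for which $0<C_{\rm fb}\le(\frac12+\varepsilon)\,\Gamma/(L-1)$.*

*Proof of Theorem 4.* For an integer $K\ge2$, put
$$B=K^2,\qquad\lambda=\frac1{2K^2},\qquad\rho=\frac{1-\lambda}2,\qquad c=1-H(\rho).$$
The series $c=\frac1{\ln2}\sum_{j\ge1}\frac{\lambda^{2j}}{2j(2j-1)}$ gives
$$c\le\lambda^2,\qquad(1-\lambda^2)\,c\le\frac{\lambda^2}{2\ln2}\le c.\tag{10}$$
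Divide the block into a *head* of $d=\lceil cn\rceil$ channel uses, then $B$ *segments* of $\ell=\lfloor n/(2B)\rfloor$ uses each, and then a *tail*. Put $n'=B\ell$. For a bit $x$, write $\tilde x=(-1)^x$.

*Step 1: the channel.* Draw uniform binary $\ell\times d$ matrices $\mathbb G_1,\dots,\mathbb G_K$. For $x\ne0$ and $\theta\ne\theta'$, the vector $\mathbb G_\theta x\oplus\mathbb G_{\theta'}x$ is uniform. By Hoeffding's inequality, the average of its entries in $\pm1$ form exceeds $1/K$ with probability at most $\exp(-\ell/(2K^2))$.

Since $c\le1/(4K^4)$, we have $K^22^d\exp(-\ell/(2K^2))\to0$. So for large $n$ we can fix matrices for which none of these averages exceeds $1/K$. For $x\ne0$, the entries $\frac1K\sum_\theta(-1)^{(\mathbb G_\theta x)[t]}$ then have mean square at most $2/K$. By the Cauchy–Schwarz inequality,
$$\frac1{K\ell}\sum_{\theta=1}^K\sum_{t=1}^\ell(-1)^{(s\oplus\mathbb G_\theta x)[t]}\le\sqrt{2/K}\qquad\text{for all }s\in\{0,1\}^\ell,\ x\ne0.\tag{11}$$

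Every downlink noise is i.i.d. Bernoulli($\rho$). The uplink noise is the equal-weight mixture of the following $1+K^B$ laws, which we call *states*.

- In state $0$, the noise is zero on the head and i.i.d. uniform afterwards.
- In state $\boldsymbol\theta\in[1,K]^B$, the noise on the head is a uniform vector $U$. On segment $b$ it is $\mathbb G_{\theta_b}U\oplus N_b$. The vectors $N_b$ and the noise on the tail are i.i.d. Bernoulli($\rho$), independent of $U$.

The mixture gives each prefix at least a constant times its probability in the actual state. So, uniformly in $t$ and up to $o(n)$ in probability, $\imath_0(0,t)$ is at least $\min\{t,d\}$ in state $0$, and at least $c\max\{t-d,0\}$ in the other states. In the same sense, $\imath_i(t,n)=c(n-t)$. Hence
$$\Gamma\ge c(1-c).\tag{12}$$

Let $R$ be achievable by restricted codes, and put $r=(L-1)R$. We will show that
$$r\le\frac c2\Big(1+\lambda^2+4(2/K)^{1/4}\Big).\tag{13}$$
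For large $K$, part (a) then follows from (8), (12), and Theorem 3(a). We may assume that $r>\frac c2(1+1/K)$, since otherwise (13) holds.

Fix a value of $W_1$ for which the conditional error probability is at most $P_e$. The number of states is fixed, so the error probability tends to zero in each state. Let $M=(W_2,\dots,W_L)$. The signal $X_2^n\oplus\dots\oplus X_L^n$ is a function of $M$. Let $S_0$ be its head and $S_b$ its $b$-th segment.

In state $0$, user 1's outputs depend on $M$ only through $S_0$. So there is a function $\varphi$ with
$$\Pr\{\varphi(S_0)\ne M\}\to0.\tag{14}$$

*Step 2: in some state, the individual symbols are hard to estimate.* For all $b$ and $\theta$, define
$$S_{b,\theta}=S_b\oplus\mathbb G_\theta S_0,\qquad Z_{b,\theta}=S_{b,\theta}\oplus N_{b,\theta},$$
where the $N_{b,\theta}$ are independent i.i.d. Bernoulli($\rho$) vectors. For a state $\boldsymbol\theta$, let $S=(S_{b,\theta_b})_b$ and $Z=(Z_{b,\theta_b})_b$, both of length $n'$. Put
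$$\alpha_t=\mathbb E\big[\mathbb E[\tilde S[t]\mid Z]^2\big],\qquad\alpha(\boldsymbol\theta)=\frac1{n'}\sum_t\alpha_t .$$

Fix $b$, and fix $\theta_{b'}$ for all $b'\ne b$. Let $O$ consist of the vectors $Z_{b',\theta_{b'}}$ for $b'\ne b$, together with all $K$ vectors $Z_{b,\theta}$. This is the output of at most $\frac n2(1+1/K)$ uses of a binary-symmetric channel of capacity $c$, whose input is a function of $M$. The strong converse [16, Sec. 5.8] states that at a fixed rate above capacity, the probability of correct decoding tends to zero uniformly over codes. By our assumption on $r$, it applies to every estimate of $M$ from $O$.

Let $M^*$ be a conditionally independent copy of $M$ given $O$. Then $\varphi(S_0(M^*))$ is such an estimate, so (14) gives $\Pr\{S_0(M^*)=S_0(M)\}\to0$. Moreover,
$$\mathbb E\big[\mathbb E[\tilde S_{b,\theta}[t]\mid O]^2\big]=\mathbb E\big[(-1)^{(s\oplus\mathbb G_\theta x)[t]}\big],$$
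where $s=S_b(M)\oplus S_b(M^*)$ and $x=S_0(M)\oplus S_0(M^*)$. The law of $(s,x)$ does not depend on $\theta$. By (11), the average of this quantity over $\theta$ and $t$ is at most $\sqrt{2/K}+o(1)$.

For each value of $\theta_b$, the vector $Z$ is part of $O$. By Jensen's inequality, the same bound holds when we condition on $Z$ instead. Averaging over $b$ and the $\theta_{b'}$, we find for each $n$ a state $\boldsymbol\theta$ with
$$\alpha:=\alpha(\boldsymbol\theta)\le\sqrt{2/K}+o(1).\tag{15}$$

*Step 3: in that state, the relay forwards little.* Let $Y'=S_0\oplus U$ be the head of $Y_0^n\oplus X_1^n$. It is uniform and independent of $M$ and the $N_b$. Adding $\mathbb G_{\theta_b}Y'$ to segment $b$ of $Y_0^n\oplus X_1^n$ gives $S_{b,\theta_b}\oplus N_b$. We may therefore identify these $B$ vectors with $Z$.

Put $T=(Y',Y_1^{d+n'})$. This is a function of $(Y',Z,E_1^n)$, so $M\to S\to Z\to T$ is a Markov chain. The pair $(Y',Y_1^d)$ is independent of $Z$, and each further downlink symbol carries at most $c$ bits. So $I(Z;T)\le n'c$. Also $H(Z)\ge n'(1-c)$, and hence $H(Z\mid T)\ge n'(1-2c)$.

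Let $Q_t=(T,Z^{t-1})$ and $\nu_t=\mathbb E\big[\mathbb E[\tilde Z[t]\mid Q_t]^2\big]$. Pinsker's inequality gives $\nu_t\le2\ln2\,\big(1-H(Z[t]\mid Q_t)\big)$. Therefore
$$\frac1{n'}\sum_t\nu_t\le4c\ln2\le4\lambda^2.\tag{16}$$

We have $\mathbb E[\tilde S[t]\tilde Z[t]]=\lambda$. By the Markov chain and Jensen's inequality, $\mathbb E\big[\mathbb E[\tilde S[t]\mid Q_t]^2\big]\le\alpha_t$. The Cauchy–Schwarz inequality then gives
$$\mathbb E\big[\operatorname{Cov}(\tilde S[t],\tilde Z[t]\mid Q_t)\big]\ge\lambda-\sqrt{\alpha_t\nu_t}.$$
By Pinsker's inequality, the mutual information between two $\pm1$ variables is at least their squared covariance divided by $2\ln2$. Using $y^2\ge2\lambda y-\lambda^2$, we obtain
$$I(S[t];Z[t]\mid Q_t)\ge\frac{\lambda^2-2\lambda\sqrt{\alpha_t\nu_t}}{2\ln2}.$$
The chain rule, the Cauchy–Schwarz inequality, and (16) now give
$$I(S;Z\mid T)\ge\sum_tI(S[t];Z[t]\mid Q_t)\ge n'\frac{\lambda^2}{2\ln2}\big(1-4\sqrt\alpha\big).$$
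Since $I(S;Z)\le n'c$, it follows from (10) that
$$I(M;T)=I(S;Z)-I(S;Z\mid T)\le n'c\,\big(\lambda^2+4\sqrt\alpha\big).$$
Each downlink symbol in the tail adds at most $c$ bits about $M$. By Fano's inequality,
$$nr\le n'c\,\big(\lambda^2+4\sqrt\alpha\big)+(n-n')c+o(n).$$
Together with (15) and $n'/n\to\frac12$, this proves (13), and hence part (a).

*Step 4: part (b).* Change the downlinks of users $2,\dots,L$ so that their noise is i.i.d. uniform before the tail and zero on it. For these users, $\imath_i(t,n)=\min\{n-t,\,n-d-n'\}\ge c(n-t)$ for large $n$. So (12) still holds.

Take a code with feedback. Before the tail, the outputs of users $2,\dots,L$ are uniform and independent of the messages, $E_0^n$, and $E_1^n$. Fix these outputs along with $W_1$, without increasing the error probability. Then $S_0,\dots,S_B$ are again functions of $M$.

Since $X_1[t]$ is a function of $Y_1^{t-1}$, the variable $T$ is still a function of $(Y',Z,E_1^n)$. In state $0$, the relay's outputs after the head are fresh uniform bits, so (14) also holds. Steps 2 and 3 apply unchanged and give (13) for codes with feedback. Positivity follows from Theorem 3(a). □

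## 6 Conclusion

For the finite-field MWRC with independent links, the capacity formula of [1] extends to arbitrary noise once its two fixed cuts are replaced by the moving cut (3). The resulting region is exact with feedback and live downlinks. It is also exact without feedback when the uplink is predictable or the noises are stationary. In the remaining cases we have not determined the capacity exactly. There, the common-rate capacity lies between $\Gamma/(2(L-1))$ and $\Gamma/(L-1)$, and neither constant can be improved.
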